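# Two Crossings Can Require Logarithmically Many SDP Liftings in Multi-level Crossing Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of Chimani, Hungerländer, Jünger and Mutzel for multi-level crossing minimization is very successful on benchmark graphs with few crossings. We ask how strong a semidefinite program (SDP) has to be in order to certify a small optimum. Strength is measured in rounds of the Lasserre hierarchy over the ordering variables, with the number of crossings as the objective.

We show that $O(k\log n)$ rounds are exact for every proper level graph with $n$ vertices and optimum $k\ge1$. On two levels, $O(k\log(k+1))$ rounds suffice, whatever the size of the graph.

When the number of levels is unrestricted, the factor $\log n$ cannot be avoided. We construct graphs that need $n^{\Omega(1)}$ crossings, while the bound after $\Omega(\log n)$ rounds is still $1+n^{-\Omega(1)}$. For every fixed optimum $k\ge2$, the worst-case number of rounds needed for exactness is $\Theta(\log n)$. For $k\le1$, the relaxation of Chimani et al. is already exact.

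## 1 Introduction

In multi-level crossing minimization (MLCM), the vertices of a graph lie on prescribed horizontal levels, and each level is to be ordered so that few edges cross. Exact methods need good lower bounds. These were first obtained from linear programs [11, 10], and later, for two levels, from semidefinite programs [2]. Chimani et al. [4] gave a basic relaxation $(\mathtt{SDP}_b)$ and a tightened one $(\mathtt{SDP}_i)$ for any number of levels. Without branching, their approach solved all but two of the Rome and North instances they tested. They observed that the levelings with more levels and fewer crossings were the easier ones.

This suggests a question: *does a small optimum guarantee a tight semidefinite bound, at least after a bounded amount of further lifting?* The Lasserre hierarchy [14] is the natural scale. Its first round is $(\mathtt{SDP}_b)$, and its fourth round implies $(\mathtt{SDP}_i)$.

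The known results stop at one crossing. The monotone Hanani–Tutte theorem of Fulek et al. [8] implies that level planarity is decided by parity constraints alone [17, 1]. Fulek et al. also showed that such parity bounds can stay constant while the monotone crossing number grows [7, 8]. However, those bounds ignore transitivity, which the SDPs enforce. General results give exactness of the hierarchy after a linear number of rounds [14, 19], regardless of the optimum. The lower bounds for knapsack, maximum cut and scheduling [9, 15, 13] do not address a bounded number of crossings. Algorithms for few crossings on few levels are given in [5, 6, 12]. We know of no earlier work that relates the number of rounds to the number of crossings.

**Contribution.** We answer the question. Each additional crossing can be certified with $O(\log n)$ further rounds (Theorem 3.1). On two levels the dependence on $n$ disappears, so there the answer is yes (Theorem 3.2).

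For an unrestricted number of levels the answer is no. Our main result (Theorem 4.1) gives graphs with any prescribed optimum on which logarithmically many rounds certify essentially one crossing. For fixed optimum at least two, this matches the upper bound up to a constant factor. The results are asymptotic, and we report no experiments. The proofs are in the appendix.

Throughout, $G=(V,E)$ is a simple proper level graph with levels $V_1,\dots,V_p$ and edge sets $E_r\subseteq V_r\times V_{r+1}$. Its vertices are numbered $1,\dots,n$. A *drawing* is a linear order of each level, and $z_*$ is the least number of crossings in a drawing. Two edges are *independent* if they share no endpoint. Logarithms are binary.

## 2 The Semidefinite Programs

For distinct vertices $u,v$ of one level, let $y_{uv}=-y_{vu}$ be $1$ if $u$ is left of $v$, and $-1$ otherwise. The drawings are the solutions of

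$$y_{ij}^2=1,\qquad y_{ij}y_{jk}-y_{ij}y_{ik}-y_{ik}y_{jk}=-1, \tag{2.1}$$

taken over all pairs $i<j$ and triples $i<j<k$ of a common level. The number of crossings is

$$\mathrm{cr}(y)=\sum_{\{e,f\}}c_{ef}(y),\qquad c_{ef}(y)=\tfrac12\,(1-y_{uv}y_{u'v'}), \tag{2.2}$$

where the sum runs over independent edges $e=(u,u')$, $f=(v,v')$ of a common set $E_r$.

Round $t\ge1$ of the Lasserre hierarchy optimizes over linear functionals $\Lambda$ on the polynomials of degree at most $2t$. It requires that

- $\Lambda(1)=1$;
- $\Lambda(f^2)\ge0$ whenever $\deg f\le t$;
- $\Lambda(fh)=0$ whenever $h=0$ is one of the equations (2.1) and $\deg f\le 2t-2$.

Let $z_t$ be the minimum of $\Lambda(\mathrm{cr})$. Then $0\le z_1\le z_2\le\dots\le z_*$, and $z_1$ is the value of $(\mathtt{SDP}_b)$.

The following standard facts allow us to treat polynomials as functions on drawings. Part (a) goes back to Varchenko and Gelfand [19].

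LEMMA 2.1. *(a) Every feasible $\Lambda$ vanishes on all polynomials of degree at most $2t$ that are zero on all drawings.*

*(b) For every $\lambda<z_t$ there is a vector $\Phi$ of polynomials of degree at most $t$ such that $\|\Phi\|^2=\mathrm{cr}-\lambda$ on all drawings.*

A nonnegative function of $s$ ordering variables has a square root of degree at most $s$. By (a), round $s$ therefore implies every valid quadratic inequality in at most $s$ variables. The relaxation $(\mathtt{SDP}_i)$ adds triangle inequalities and Lovász–Schrijver cuts to $(\mathtt{SDP}_b)$. These involve at most four variables, so its value is at most $z_4$. The further cuts proposed in [4], pentagonal inequalities and products of two 3-cycle inequalities, are implied by round 6.

## 3 Certifying Crossings

**3.1 The first crossing** The *pair graph* of $G$ has a node for each ordered pair $(u,v)$ of distinct vertices of one level. It joins $(u,v)$ to $(u',v')$ if $(u,u')$ and $(v,v')$ are independent edges. This is the ordered version of the vertex-exchange graph of Healy and Kuusik [10].

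We use the following characterization. It was formulated by Randerath et al. [17] as a 2-SAT criterion, and Brückner et al. [1] showed it to be equivalent to the Hanani–Tutte theorem proved in [8].

PROPOSITION 3.1. ([17, 8, 1]) *A proper level graph has no crossing-free drawing if and only if its pair graph contains a path from some node $(u,v)$ to $(v,u)$.*

COROLLARY 3.1. *If $z_*\ge1$, then $(\mathtt{SDP}_i)$ has value at least $1$. In particular, it is exact whenever $z_*\le1$.*

**3.2 Further crossings** Think of a hidden drawing that we inspect by *queries*, each revealing one ordering variable. The two ends of the path in Proposition 3.1 receive opposite answers, so binary search finds a crossing. Planarizing the crossings found so far allows us to repeat this.

LEMMA 3.1. *Let $F\subseteq E$, and suppose that the order of the endpoints of $F$ is known on every level. If the edges of $F$ form fewer than $z_*$ crossings among themselves, then $O(\log n)$ queries find a crossing that involves an edge outside $F$.*

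The usual translation of decision trees into sums of squares now gives the upper bound.

THEOREM 3.1. *There is an absolute constant $C$ such that, for every proper level graph and every integer $k$ with $1\le k\le z_*$, we have $z_t\ge k$ for all $t\ge Ck\log n$.*

On two levels the optimum is already attained on a small subgraph. Our argument for this is close to the kernelization of Kobayashi et al. [12].

THEOREM 3.2. *There is an absolute constant $C'$ such that every two-level graph with $z_*=k\ge1$ satisfies $z_t=z_*$ for all $t\ge C'k\log(k+1)$.*

## 4 Hard Instances

THEOREM 4.1. *For every integer $M\ge1$ and every power of two $m\ge2$, there is a proper level graph $G_{M,m}$ with $\Theta(m^2(m+M))$ vertices and $\Theta(m^2)$ levels such that $z_*=M$ and, for all $t\ge1$,*

$$z_t\le 1+2^{33t}\,M\,m^{-1/4}. \tag{4.3}$$

Taking $M=\lfloor m^{1/16}\rfloor$ and $t\le(\log m)/264$ yields the following.

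COROLLARY 4.1. *For infinitely many $n$ there is a proper level graph on $n$ vertices with $z_*=\Omega(n^{1/48})$ and $z_t\le1+O(n^{-1/48})$ for all $t\le(\log n)/800$.*

By Corollary 3.1, the constant $1$ cannot be lowered. Taking $M=k$ instead and using Theorem 3.1, we obtain the order of the worst case.

COROLLARY 4.2. *Fix $k\ge2$. The least $t$ such that $z_t=z_*$ for all proper level graphs with at most $n$ vertices and $z_*=k$ is $\Theta(\log n)$. For $k\ge3$ the same holds if we only require $\lceil z_t\rceil=z_*$.*

**4.1 The graphs** We first build a weighted graph. Its edges are *light* (weight $1$) or *heavy* (weight $M$), and a crossing costs the product of the two weights. Put $H=2m^2+m+2$, and number the levels $-m-2,\dots,H+m+3$ from bottom to top. The graph has three parts.

*The wall* is a path with one vertex $w_i$ on each level $i$. For $1\le j\le m^2$, the edge $w_{2j-1}w_{2j}$ is light and is called *door* $j$. All other wall edges are heavy.

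*The guards* of a wall edge $w_iw_{i+1}$ are two heavy paths $w_{i+1}\,g\,h$ and $w_{i+1}\,g'\,h'$. Here $g,g'$ are new vertices on level $i$, and $h,h'$ are new vertices on level $i+1$. Every door has guards, and so does the topmost wall edge.

*The thread* is a light path from the vertex $g$ to the vertex $g'$ of the topmost guards, with new inner vertices. It consists of *blocks* $b=0,\dots,m+1$. Each block has four monotone *strands*, and block $b$ visits the levels

$$H+b\ \searrow\ -b-1\ \nearrow\ H-b\ \searrow\ -b-1\ \nearrow\ H+b+1. \tag{4.4}$$

The only exception is that block $0$ starts at level $H+m+2$.

LEMMA 4.1. *In every drawing of the weighted graph, some heavy edge is crossed.*

To obtain $G_{M,m}$, insert a new level between any two consecutive levels, and replace each edge of weight $w$ by $w$ paths of length two. Any drawing of $G_{M,m}$ has at least as many crossings as the cost of the weighted drawing that it induces.

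Conversely, extend a weighted drawing by sorting the new vertices by lower neighbor, then by upper neighbor, then by a fixed numbering. The number of crossings then equals the weighted cost. Moreover, each new ordering variable is a constant or an old ordering variable, up to sign. We may therefore work with the weighted graph.

Between consecutive levels, $G_{M,m}$ is a union of stars. Hence it contains none of the odd claws whose inequalities are missing from $(\mathtt{SDP}_i)$ in [4].

**4.2 A family of drawings** Each block receives a *mode*: $\mathsf L$ (left of the wall), $\mathsf R$ (right of the wall) or $\mathsf T$ (through a door). Block $0$ always has mode $\mathsf L$, and block $m+1$ always has mode $\mathsf R$.

A drawing $D(\sigma,j,S)$ is specified by the modes $\sigma\in\{\mathsf L,\mathsf R,\mathsf T\}^m$ of the other blocks, a door $j$, and a set $S$ of *open* doors. All $\mathsf T$-blocks use door $j$. If there are any, we require $j\in S$. We define the drawing by horizontal coordinates.

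The wall is at $0$. At each door, $g$ and $h$ are at $-2$, and $h'$ is at $2$. The vertex $g'$ is at $-1$ if the door is open, and at $2$ otherwise. With $N_b=2m+3+4b$, the strands of block $b$ are placed as follows.

| mode | strand 1 | strand 2 | strand 3 | strand 4 |
|---|---|---|---|---|
| $\mathsf L$ | $-N_b$ | $-N_b-1$ | $-N_b-2$ | $-N_b-3$ |
| $\mathsf R$ | $N_b$ | $N_b+1$ | $N_b+2$ | $N_b+3$ |
| $\mathsf T$ | $-N_b$ | $\xi_b$ | $2m+3-b$ | $N_b+3$ |

Here

$$\xi_b=\begin{cases}b-m-3&\text{below level }2j-1,\\ -1+b/(m+1)&\text{on level }2j-1,\\ b+2&\text{above level }2j-1.\end{cases} \tag{4.5}$$

A vertex shared by two strands takes the coordinate of the earlier one. The topmost $h$ and $h'$ lie directly above the ends of the thread.

A $\mathsf T$-block starts left of the wall and ends right of it. Let $\tau(\sigma)$ be the number of $\mathsf T$-blocks. Let $\kappa(\sigma)$ be the number of $b$ for which block $b-1$ ends and block $b$ starts on different sides of the wall.

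We say that a function of several discrete arguments has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ arguments.

LEMMA 4.2. *(a) The drawing $D(\sigma,j,S)$ has cost $\tau(\sigma)+(M+1)\kappa(\sigma)+M|S|$.*

*(b) Fix $j$. A polynomial of degree at most $t$ in the ordering variables, evaluated at $D(\sigma,j,S)$, has degree at most $2t$ in the block modes and door states.*

The turning levels in (4.4) let the thread spiral through one door many times, at a cost that is only linear in $m$. This is essential for the proof.

**4.3 Two estimates for polynomials** Opening a door costs $M$, whether or not the thread uses it. Roughly speaking, a certificate for a bound above $1$ must tell these two situations apart, and this forces it to locate the block in which the thread changes sides. The next two lemmas show that low degree is not enough for this. The first is the symmetrization argument of Nisan and Szegedy [16].

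LEMMA 4.3. *If $f:\{0,1\}^N\to[-K,K]$ has degree at most $d$, then $\sum_{i}|f(e_i)-f(0)|\le4d^2K$, where $e_1,\dots,e_N$ are the unit vectors.*

Let $\mathsf T^\circ$ be a fourth symbol. For $1\le a\le m$ and a symbol $X$, let $\pi(a,X)$ be the word of length $m$ with $\mathsf L$ before position $a$, $X$ at position $a$, and $\mathsf R$ after it.

LEMMA 4.4. *Let $m$ be a power of two. If $\varphi:\{\mathsf L,\mathsf R,\mathsf T,\mathsf T^\circ\}^m\to[-K,K]$ has degree at most $d$, then*

$$\sum_{a=1}^m\bigl|\varphi(\pi(a,\mathsf T))-\varphi(\pi(a,\mathsf T^\circ))\bigr|\le4d^2\,64^d\,m^{1/4}K. \tag{4.6}$$

This is a degree lower bound for ordered search. Nearly tight bounds of this kind were proved by Bun and Voronova [3] by another method. We need the particular form (4.6), because we apply it with $K$ of order $M\sqrt m$.

## 5 Conclusions

On two levels, a bounded optimum is certified by a bounded number of liftings. With many levels this fails from two crossings on, and the worst case for every such fixed optimum is $\Theta(\log n)$ rounds. In particular, adding valid inequalities on a bounded number of variables cannot make $(\mathtt{SDP}_i)$ exact on all graphs with two crossings.

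Our lower bound concerns the hierarchy of Section 2. It does not cover branching, or formulations that lift an additional constraint $\mathrm{cr}\le k$. Two questions remain open. Is the product $k\log n$ in Theorem 3.1 necessary when $k$ grows? Can the dependence on $n$ be removed for every fixed number $p\ge3$ of levels?

## Appendix

### A Proofs for Sections 2 and 3

*Proof of Lemma 2.1.* (a) Use (2.1) to replace $y_{ij}^2$ by $1$, and $y_{ik}y_{jk}$ by $1+y_{ij}y_{jk}-y_{ij}y_{ik}$ for $i<j<k$. These steps preserve $\Lambda$ and never raise the degree. Each step lowers the sum of the larger indices of the factors of a monomial, so the process ends.

In the remaining monomials, each vertex $k$ is the larger index of at most one factor. There are $\prod_r|V_r|!$ such monomials, and they span all functions on the $\prod_r|V_r|!$ drawings. They are therefore linearly independent. Hence a polynomial that vanishes on all drawings reduces to zero.

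(b) Write round $t$ as an SDP in the moment matrix indexed by the multilinear monomials of degree at most $t$. It is feasible, and its constraints fix the diagonal to $1$. Thus the dual is strictly feasible and there is no duality gap. Take a dual solution of value $\lambda'\ge\lambda$. Pairing its positive semidefinite slack matrix with the rank-one moment matrix of a drawing expresses $\mathrm{cr}-\lambda'$ as a sum of squares. Add the constant $\lambda'-\lambda$. ∎

*Proof of Corollary 3.1.* The triangle inequalities make $\delta(\alpha,\beta)=\frac12(1-\Lambda(y_\alpha y_\beta))$ a pseudometric on the nodes of the pair graph, with $\delta((u,v),(v,u))=1$. Take a shortest path among those in Proposition 3.1. Only its ends are reverses of each other, so its edges correspond to distinct terms of (2.2). These terms sum to at least $1$, and all other terms are nonnegative. ∎

*Proof of Lemma 3.1.* The hidden drawing defines two linear orders of $E_r$. The order $\prec$ compares the endpoints in $V_r$ and breaks ties in $V_{r+1}$. The order $\prec'$ does the opposite. Two edges cross exactly when these orders disagree on them.

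*Planarization.* On $F_r=F\cap E_r$ both orders are known. If $F_r$ has $k_r$ crossings, choose orders ${\prec}={\prec_0},\prec_1,\dots,{\prec_{k_r}}={\prec'}$ of $F_r$, each obtained from the previous one by exchanging two consecutive edges that cross.

Insert $k_r$ new levels between $V_r$ and $V_{r+1}$, and subdivide all edges of $E_r$ on them. On the $s$-th new level, identify the subdivision vertices of the two edges exchanged in step $s$. Doing this for all $r$ gives a proper level graph $G_F$. It has $n^{O(1)}$ vertices and depends only on known information.

A crossing-free drawing of $G_F$ would induce a drawing of $G$ in which only the $\sum_r k_r<z_*$ exchanged pairs can cross. Hence there is none, and Proposition 3.1 gives a path from some $(u,v)$ to $(v,u)$ in the pair graph of $G_F$.

*Search.* We orient every pair of vertices on a level of $G_F$, not necessarily transitively. On the original levels we use the hidden drawing. For each vertex on the $s$-th new level, fix an edge of $E_r$ through it as its representative. Compare two representatives by $\prec_s$ if both lie in $F$, and by $\prec$ otherwise.

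Each orientation costs at most one query, and the two ends of the path are oriented oppositely. Binary search with $O(\log n)$ queries therefore finds two independent edges of $G_F$ whose lower ends and upper ends are oriented differently. They are pieces of distinct edges $e,f\in E_r$.

*A new crossing.* Suppose that $e,f\in F$, and that the pieces lie after exactly $s$ of the new levels. An exchanged pair is consecutive both before and after its exchange. So both ends of the pieces are oriented as $e,f$ are in $\prec_s$, a contradiction. We may thus assume $f\notin F$.

At each end of the pieces, the orientation is either that of $(e,f)$ in $\prec'$, or that of $(e^*,f)$ in $\prec$, where $e^*$ is $e$ or an edge exchanged with $e$. Suppose that $f$ crosses neither $e$ nor these at most two edges $e^*$. If $f$ lay between $e$ and $e^*$ in $\prec$, the three edges would have the same order in $\prec'$, although $e$ and $e^*$ cross. So both ends are oriented as $(e,f)$ is in $\prec$, again a contradiction. Hence $f$ crosses one of at most three known edges, and $O(1)$ queries tell us which. ∎

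*Proof of Theorem 3.1.* Start with $F=\emptyset$. While $F$ has fewer than $k$ crossings, apply Lemma 3.1 and add the two crossing edges to $F$. Insert their endpoints into the known orders by binary search. Each iteration increases the number of crossings within $F$. This gives a decision tree of depth $D=O(k\log n)$ that finds $k$ crossing pairs in every drawing.

For a leaf $x$, let $K_x$ be these $k$ pairs. Let $\chi_x$ be the product of the factors $\frac12(1\pm y_{uv})$ that describe the answers leading to $x$. On all drawings,

$$\mathrm{cr}-k=\sum_x\ \sum_{\{e,f\}\notin K_x}(\chi_x\,c_{ef})^2. \tag{A.1}$$

By Lemma 2.1(a), $z_t\ge k$ for $t\ge D+2$. ∎

*Proof of Theorem 3.2.* Let $B$ be a minimal subgraph of $G$ with optimum $k$. It suffices to show that $B$ has $O(k^3)$ vertices, since we can then use the decision tree of $B$ in (A.1). The optimum is additive over components, so every component of $B$ needs a crossing, and there are at most $k$ components.

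*No vertex has more than $k$ leaf neighbors.* Otherwise delete one of them and draw the rest of $B$ with at most $k-1$ crossings. One of the remaining pendant edges at that vertex is uncrossed. The deleted leaf can be put next to it at no cost, a contradiction.

*There is little branching.* Let $B^\circ$ be $B$ without its leaves, and fix an optimal drawing of $B$. Suppose that $v$ has $d\ge3$ neighbors in $B^\circ$. Each of the $d-2$ inner ones has another edge, which crosses an edge at $v$. A crossing is counted for at most four vertices $v$, so these numbers $d-2$ sum to at most $4k$. Thus $B^\circ$ has $O(k)$ vertices of degree other than two, and its remaining vertices form $O(k)$ paths and cycles.

*These paths and cycles are short.* Suppose that a path with $4k+1$ edges has only vertices of degree two in $B^\circ$, and let $e$ be its middle edge. A cycle of length $2s$ needs $s-1$ crossings on two levels [11], so $e$ is a bridge. Draw the components of $B-e$ separately, with at most $k-1$ crossings in total.

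In each of the two components at $e$, one of the $2k$ path edges is uncrossed. Call it $uu'$, with $u$ farther from $e$. Remove $u'$, everything beyond it, and the leaves at $u$. Apart from $u$, the remaining part is connected, so it lies on one side of $uu'$. Hence $u$ is now outermost on its level.

Mirror the two parts so that these two vertices face each other. What is missing from $B$ is a caterpillar whose spine joins them, and it can be drawn between the parts without crossings. This contradicts the choice of $B$.

So $B^\circ$ has $O(k^2)$ vertices, and $B$ has $O(k^3)$. ∎

### B Proofs for Section 4

*Proof of Lemma 4.1.* Suppose that no heavy edge is crossed, and consider a guarded edge $w_iw_{i+1}$. If $g$ lay between $w_i$ and $g'$, the heavy edge $gh$ would cross $w_iw_{i+1}$ or $g'w_{i+1}$. The same applies to $g'$. Hence $w_i$ lies between $g$ and $g'$.

In particular, the ends of the thread are on different sides of the wall. So some thread edge crosses a wall edge $w_iw_{i+1}$, which must be a door. By symmetry, let the lower end of this thread edge be left of $w_i$ and its upper end be right of $w_{i+1}$. One of $g,g'$ is right of $w_i$. The thread edge crosses the heavy edge from that vertex to $w_{i+1}$, a contradiction. ∎

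*Proof of Lemma 4.2.* For fixed $j$, the coordinate of a vertex depends on at most one block mode or door state. An ordering variable thus depends on at most two. This proves (b).

For (a), two vertical edges never cross, so we go through the slanted ones. The topmost guards cause no crossings.

*Between levels $0$ and $2m^2$.* A closed door and its guards have no crossing among themselves. At an open door, $g'h'$ crosses the door, at cost $M$.

The only slanted thread edges here belong to the second strands of $\mathsf T$-blocks, between levels $2j-2$ and $2j$. All other thread edges are vertical at distance at least $3$ from the wall, and so avoid the guards.

By (4.5), the second strands of $\mathsf T$-blocks are ordered by $b$ on every level. They stay within $[-m-2,m+2]$, which no other strand enters. On level $2j-1$ they lie right of $g,g'$ and left of the wall. On level $2j$ they lie right of the wall and of $h,h'$. So each of them crosses door $j$ and nothing else, at total cost $\tau(\sigma)$.

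Every other slanted edge is the first edge of a strand after a turn. It crosses exactly those vertical edges, between the same two levels, whose coordinate lies strictly between those of its ends. For a turn inside an $\mathsf L$- or $\mathsf R$-block there are none. Two such edges lie between the same levels only at the two lower turns of one block, where their horizontal ranges are disjoint. Three cases remain.

*The lower turns of a $\mathsf T$-block $b$.* The ranges are $(-N_b,\,b-m-3)$ and $(2m+3-b,\,N_b+3)$. Apart from block $b$, only the wall and the blocks $b'>b$ reach this depth. Their coordinates lie in $(b-m-3,\,2m+3-b)$ or have absolute value above $N_b+3$. So there is no crossing.

*The middle turn of a $\mathsf T$-block $b$.* The range is $(b+2,\,2m+3-b)$. It could only contain second or third strands of $\mathsf T$-blocks $b'>b$. These do not reach level $H-b$, so there is no crossing.

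*The turn between blocks $b-1$ and $b$.* Its ends are at $\pm(N_b-1)$ and $\pm N_b$. If the signs agree, there is no crossing. Otherwise the edge crosses a heavy wall edge and the first strand of block $0$, at cost $M+1$. All other strands that reach level $H+b$ have coordinates of absolute value at least $N_b+3$.

Adding these costs gives (a). ∎

We use two classical inequalities for a real polynomial $Q$ of degree at most $d$ [18].

- *Markov:* if $|Q|\le K$ on $[0,1]$, then $|Q'(0)|\le2d^2K$.
- *Chebyshev:* if $|Q|\le K$ on $[-1,1]$, then $|Q(x)|\le(2|x|)^dK$ for $|x|\ge1$.

*Proof of Lemma 4.3.* Let $I$ be the set of $i$ with $f(e_i)\ge f(0)$. Set each coordinate in $I$ to $1$ independently with probability $s$, and leave the others at $0$. The expectation of $f$ is a polynomial in $s$ of degree at most $d$, bounded by $K$ on $[0,1]$. Its derivative at $0$ is $\sum_{i\in I}(f(e_i)-f(0))$, which is at most $2d^2K$ by Markov's inequality. The complement of $I$ is treated in the same way. ∎

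*Proof of Lemma 4.4.* Let $m=2^\ell$, and identify the positions, from left to right, with the leaves of a complete binary tree of depth $\ell$. Keep each tree edge independently with probability $\rho=15/16$. A leaf is *alive* if its whole path from the root is kept.

Define a random word $\omega$ as follows. Alive leaves get $\mathsf T^\circ$. Any other leaf gets $\mathsf L$ or $\mathsf R$, according as the topmost deleted edge on its path leads to a left or a right child.

For an alive leaf $a$, let $\Delta_a$ be the change in $\varphi(\omega)$ when the symbol at $a$ is replaced by $\mathsf T$. Apply Lemma 4.3 to the choices between $\mathsf T^\circ$ and $\mathsf T$ at the alive leaves. For every outcome, this gives

$$\sum_{a\text{ alive}}|\Delta_a|\le4d^2K. \tag{B.2}$$

Now fix $a$ and condition on its being alive, which has probability $\rho^\ell$. Let $u\in\{0,1\}^\ell$ record which of the $\ell$ edges branching off its path are kept. Once all other edges are fixed, each symbol of $\omega$ depends on at most one entry of $u$. So $\Delta_a$ has degree at most $d$ in $u$. Moreover, $u=0$ gives $\omega=\pi(a,\mathsf T^\circ)$, whatever the other edges do.

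Let $Q_a(s)$ be the conditional expectation of $\Delta_a$ when these $\ell$ edges are kept with probability $s$ instead of $\rho$. It is a polynomial of degree at most $d$, and $|Q_a(0)|$ is the $a$-th term of (4.6).

For $s\in[\rho,1]$, this change raises the probability of any $u$ by a factor of at most $\rho^{-\ell}$. Therefore

$$|Q_a(s)|\le\rho^{-\ell}\,\mathbb E\bigl[\,|\Delta_a|\ \big|\ a\text{ alive}\bigr]=\rho^{-2\ell}\,\mathbb E\bigl[\,|\Delta_a|\,\mathbf 1_{a\text{ alive}}\bigr].$$

The increasing affine map from $[\rho,1]$ onto $[-1,1]$ sends $0$ to $-31$. By Chebyshev's inequality, $|Q_a(0)|$ is at most $64^d$ times the right-hand side. Summing over $a$ and using (B.2), we get

$$\sum_a|Q_a(0)|\le64^d\rho^{-2\ell}\cdot4d^2K.$$

Since $\rho^{-2}=256/225<2^{1/4}$, the lemma follows. ∎

*Proof of Theorem 4.1.* The size of $G_{M,m}$ follows from the construction, and Lemma 4.1 gives $z_*\ge M$.

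For equality, take the modes $\pi(1,\mathsf T)$ and close all doors. Replace (4.5) by $\xi_1=-m-2$ up to level $0$, and $\xi_1=3$ from level $1$ on. The turns are as in the proof of Lemma 4.2. The only crossing is between the thread and the heavy edge $w_0w_1$, so $z_*=M$.

To prove (4.3), we may assume $z_t>1$. Since $z_t\le M$, we may also assume $2^{33t}<m^{1/4}$. Let $0\le\lambda<z_t$, and take $\Phi$ from Lemma 2.1(b). Write $\Phi(\sigma,j,S)$ for its value at $D(\sigma,j,S)$. If $\sigma$ contains no $\mathsf T$, the drawing does not depend on $j$, and we write $\Phi(\sigma,S)$. By Lemma 4.2(a),

$$\|\Phi\|^2\le6Mm\ \text{ if }|S|\le1,\qquad\|\Phi\|^2\le7Mm^2\ \text{ for all }S. \tag{B.3}$$

Below, $\mathbb E_j$ denotes the average over the $m^2$ doors.

*Step 1: opening an unused door.* For $\sigma\in\{\mathsf L,\mathsf R\}^m$, put

$$v_j(\sigma)=\Phi(\sigma,\{j\})-\Phi(\sigma,\emptyset).$$

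Opening a door raises $\|\Phi\|^2$ by exactly $M$. Hence

$$M=2\langle\Phi(\sigma,\emptyset),v_j(\sigma)\rangle+\|v_j(\sigma)\|^2=2\langle\Phi(\sigma,\{j\}),v_j(\sigma)\rangle-\|v_j(\sigma)\|^2. \tag{B.4}$$

The function $S\mapsto\langle\Phi(\sigma,\emptyset),\Phi(\sigma,S)\rangle$ has degree at most $2t$ by Lemma 4.2(b). By (B.3), its absolute value is at most $7Mm^{3/2}$. Lemma 4.3 gives

$$\mathbb E_j\,|\langle\Phi(\sigma,\emptyset),v_j(\sigma)\rangle|\le112\,t^2M/\sqrt m\le M/2.$$

With the first equation in (B.4), we obtain, for every $\sigma\in\{\mathsf L,\mathsf R\}^m$,

$$\mathbb E_j\|v_j(\sigma)\|^2\le2M. \tag{B.5}$$

*Step 2: using the open door.* For a word $\pi\in\{\mathsf L,\mathsf R,\mathsf T,\mathsf T^\circ\}^m$, let $\pi'$ arise by replacing every $\mathsf T^\circ$ with $\mathsf L$. Let $\pi''$ arise by replacing both $\mathsf T^\circ$ and $\mathsf T$ with $\mathsf L$. Define

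$$\varphi(\pi)=\mathbb E_j\bigl\langle\Phi(\pi',j,\{j\}),\,v_j(\pi'')\bigr\rangle.$$

By Lemma 4.2(b), $\varphi$ has degree at most $4t$. By (B.3), (B.5) and the Cauchy–Schwarz inequality, $|\varphi|\le\sqrt{12m}\,M\le3.5\,M\sqrt m$. Lemma 4.4 thus yields a position $a$ with

$$\varphi(\pi(a,\mathsf T^\circ))-\varphi(\pi(a,\mathsf T))\le224\,t^2\,2^{24t}\,M\,m^{-1/4}. \tag{B.6}$$

*Step 3: comparison.* Both words in (B.6) have $\pi''=\pi(a,\mathsf L)$. Put $\nu=\mathbb E_j\|v_j(\pi(a,\mathsf L))\|^2$. The second equation in (B.4) gives

$$2\varphi(\pi(a,\mathsf T^\circ))-\nu=M.$$

The drawing $D(\pi(a,\mathsf T),j,\{j\})$ has $\tau=1$ and $\kappa=0$, so its cost is $M+1$. Since $2\langle x,v\rangle-\|v\|^2\le\|x\|^2$ for all vectors $x$ and $v$,

$$2\varphi(\pi(a,\mathsf T))-\nu\le M+1-\lambda.$$

Subtracting and using (B.6), we obtain

$$\lambda-1\le448\,t^2\,2^{24t}\,M\,m^{-1/4}\le2^{33t}\,M\,m^{-1/4}.$$

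Letting $\lambda$ tend to $z_t$ proves (4.3). ∎
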